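\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Learnability of Stratified Graphs - How the Placement of Labels Determines the Required Data Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stratified graphs describe context-specific independence among binary variables by placing labels on edges. Such a graph is decomposable if the labeled edges of each clique share a node and no separator is labeled. These restrictions were introduced to obtain a closed form for the marginal likelihood. Here we show that they also control how much data is needed to establish the labels, even when the generating distribution is chosen to make the task as easy as possible. For a clique of $d$ nodes whose labeled edges share a node, the hardest labeling requires $2^{3d/2}$ observations, up to a polynomial factor. For every set of edges that covers the clique and has no common node, the requirement is $2^{\Theta(2^d)}$. A single labeled edge separating $q$ triangles can require $q^{(1+o(1))q}$ observations, and never more. We also construct distinct maximal regular stratified graphs, with equally many parameters, whose models are almost indistinguishable by any method.
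\end{abstract}

\section{Introduction}
Conditional independence is often too coarse a notion for discrete data, and several extensions of graphical models allow an independence to hold only in particular contexts, see \citet{Boutilier96}, \citet{Corander03}, and \citet{Hojsgaard04}. In the stratified graphs (SGs) of \citet{Nyman14}, these contexts are written as labels on the edges of an undirected graph. Their Bayesian analysis is confined to decomposable SGs. Subsequently \citet{Nyman16}, regarding decomposability as a computational convenience, developed estimation and model search without it. A different notion of context-specific decomposability has been studied algebraically by \citet{Alexandr24}.

\citet{Nyman14} examined by simulation how large a dataset must be for the labels of a small clique to be recovered. They refrained from giving a general rule, partly because a particular distribution may happen to contain weak dependencies. The same difficulty rules out uniformly consistent learning of causal graphs \citep{Robins03} and motivates the strong faithfulness assumption of \citet{Zhang03}. \citet{Uhler13} and \citet{Klimova15} bounded the proportion of distributions that violate such an assumption, for Gaussian networks and hierarchical log-linear models, respectively. \citet{Santhanam12} obtained data size bounds for the least favorable Ising models. All of these results concern an unfortunate choice of distribution within a model.

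We ask instead whether the graph itself can be at fault. Can an SG be hard to learn under \emph{every} distribution in its model, and can this danger be recognized from the positions of the labeled edges? To our knowledge the question has not been considered before. The answer to both parts is yes, and the relevant conditions are the two that define decomposability. Table \ref{summary} summarizes the results. Each entry has both an upper and a lower bound, and the first three hold for each individual set of edges of the stated kind.

\begin{table}[htb]
\begin{center}
\begin{tabular}{lll} \hline
Underlying graph & Edges that may be labeled & Data size \\ \hline
Complete, $d$ nodes & $k$ edges with a common node & $2^{d+k/2+O(\log d)}$ \\
Complete, $d$ nodes & No common node, $h$ endpoints & $2^{\Theta(d+2^h)}$ \\
$q$ triangles sharing an edge & The shared edge & $q^{(1+o(1))q}$ \\
Worst case with $q\geq 8$ cliques of size $\omega$ & Separators allowed & $q^{\Theta(q2^{\omega})}$ \\ \hline
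\end{tabular}
\end{center}
\caption{Data size required by the hardest labeling under its most favorable distribution.}
\label{summary}
\end{table}

Our arguments borrow from several sources. The first entry rests on the size of complete minors of the hypercube \citep{Chandran07}, and the last two on the ill-conditioned binary matrices of \citet{Alon97}, which build on \citet{Hastad94}. The second uses repeated doubling, a familiar device employed for contingency tables by \citet{DeLoera06}. The linear forms attached to labels also define the cone of supermodular functions, whose extreme elements are studied for instance by \citet{Haiman23}. The work here lies in performing of the order of $2^h$ doublings on an arbitrary prescribed set of edges, and in showing that extreme parameter values offer no escape.

Section \ref{secDef} defines the required data size and provides the basic estimates. Labeled edges with a common node are treated in Section \ref{secHub}, and the two restrictions are lifted in Section \ref{secLift}. After some closing remarks, the two longer constructions are given in the appendices.

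\section{Stratified Graphs and the Required Size of a Dataset}
\label{secDef}
Let $G(\Delta,E)$ be a decomposable undirected graph with $d$ nodes and $q$ cliques, a clique being a maximal complete set. All variables are binary and all distributions are strictly positive. Observations are independent, logarithms are natural, and the constants $c_1,c_2>0$ and those implicit in $O(\cdot)$ are absolute. Let $U_G$ be the space of functions $f(x)=\sum_C f_C(x_C)$, where $C$ runs over the cliques. A distribution $P$ is Markov with respect to $G$ exactly when $\log P\in U_G$.

For an edge $\{\delta,\gamma\}$, let $L_{\{\delta,\gamma\}}$ be the set of common neighbors of $\delta$ and $\gamma$. If this set is non-empty, a \textit{label} $\ell$ consists of the edge together with an outcome $z$ of $X_{L_{\{\delta,\gamma\}}}$, called its context. It states that $X_\delta\perp X_\gamma\mid X_{L_{\{\delta,\gamma\}}}=z$. For $f\in U_G$ put
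\[
\lambda_\ell(f)=\sum_{x_\delta,x_\gamma}(-1)^{x_\delta+x_\gamma}f(x),
\]
with the common neighbors fixed at $z$. The values of the remaining variables are immaterial, since only cliques containing the edge contribute. If $P$ is Markov and $p_{ij}=P(X_\delta=i,X_\gamma=j,X_{L_{\{\delta,\gamma\}}}=z)$, then
\begin{equation}
\lambda_\ell(P):=\lambda_\ell(\log P)=\log\frac{p_{00}\,p_{11}}{p_{01}\,p_{10}}.
\label{odds}
\end{equation}
Indeed, removing the edge and the common neighbors disconnects $\delta$ from $\gamma$, as otherwise $G$ would have a chordless cycle of length at least four. Summing out the remaining variables therefore produces only factors that depend on $x_\delta$ alone or on $x_\gamma$ alone. Thus $\ell$ holds if and only if $\lambda_\ell(P)=0$, compare \citet[Theorem 1]{Nyman16}.

An SG is a pair $(G,L)$ with $L$ a set of labels. Its model consists of the distributions whose logarithm lies in
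\[
V_L=\{f\in U_G:\lambda_\ell(f)=0\text{ for all }\ell\in L\}.
\]
We call $L$ \textit{maximal} if it contains every label $\ell$ for which $\lambda_\ell$ vanishes on $V_L$, and \textit{regular} if no edge carries all of its possible labels. Adding all implied labels gives the \textit{closure} of $L$. This never labels a new edge $\{\delta,\gamma\}$, because $x_\delta x_\gamma\in V_L$ when that edge is unlabeled.

\begin{definition}
Pattern. A pattern is a non-empty set $F$ of edges, each contained in a triangle of $G$. A labeling of $(G,F)$ is a maximal regular set $L$ of labels on edges of $F$. A label on an edge of $F$ that is not in $L$ is called absent.
\end{definition}

Write $F_C$ for the edges of $F$ in the clique $C$. The two decomposability conditions of \citet{Nyman14} are properties of a pattern: no edge of $F$ lies in a separator, that is, in more than one clique, and the edges of each non-empty $F_C$ have a common node.

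A learning rule knows $G$ and $F$ and maps a dataset to a set of labels on $F$. Some demand must be placed on the rule, since one that always answers $L$ is correct about $L$ without any data. We make the usual demand of significance testing, that a dependence should not be announced without evidence.

\begin{definition}
Cautious rule. A learning rule, possibly randomized, is cautious if for every Markov distribution $Q$ and every label $\ell$ on $F$ that holds under $Q$, the probability under $Q$ that the output omits $\ell$ is at most $0.05$.
\end{definition}

\begin{definition}
Required data size. A labeling $L$ is learned at $P$ from $n$ observations if $P$ belongs to its model and some cautious rule, applied to $n$ observations from $P$, returns exactly $L$ with probability at least $0.95$. Let $N(G,F,L)$ be the least $n$ for which this happens for some $P$, and let $N(G,F)$ be the maximum of $N(G,F,L)$ over all labelings.
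\end{definition}

Both the distribution and the rule may be tailored to $L$. A lower bound on $N(G,F,L)$ therefore applies to every distribution in the model, and in particular to every faithful one. The rules used in our upper bounds do not depend on $L$, and they control the error for all labels simultaneously.

Let $\TV$ denote total variation distance and $P^n$ the law of $n$ observations. We use the standard inequalities for testing two hypotheses \citep[Chapter 2]{Tsybakov09}. If $Q\propto P\exp(g)$ and $g$ takes values in an interval of length $a$, Hoeffding's lemma bounds the Kullback--Leibler divergence $\log E_P\exp(g)-E_Pg$ by $a^2/8$. Pinsker's inequality then gives
\begin{equation}
\TV(P^n,Q^n)\leq a\sqrt n/4.
\label{tilt}
\end{equation}

\begin{lemma}
\label{lower}
Suppose that $L$ is learned at $P$ from $n$ observations, and let $\ell$ be an absent label on $\{\delta,\gamma\}$.
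\begin{enumerate}
\item[(a)] Every Markov distribution $Q$ satisfying $\ell$ has $\TV(P^n,Q^n)\geq0.9$.
\item[(b)] $|\lambda_\ell(P)|\geq n^{-1/2}$.
\item[(c)] Let $u$ be an outcome of a clique $C\supseteq\{\delta,\gamma\}$ that agrees with the context of $\ell$. If $(-1)^{u_\delta+u_\gamma}\lambda_\ell(P)>0$, then $P(X_C=u)\geq1/(2n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The rule omits $\ell$ with probability at least $0.95$ under $P$ and at most $0.05$ under $Q$, which gives (a). Put $\lambda=\lambda_\ell(P)$. For (b), apply (a) and \eqref{tilt} to $Q\propto P\exp(-\lambda x_\delta x_\gamma)$. For (c), multiply $P$ by $\exp(-|\lambda|)$ on the event $X_C=u$ and normalize. The result $Q$ is Markov and satisfies $\ell$. Since $Q\geq P$ outside the event, $\TV(P^n,Q^n)\leq nP(X_C=u)$.
\end{proof}

As a first application take $L=\emptyset$ and an edge of $F_C$. By (b) and (c), each outcome of the other $|C|-2$ variables of $C$ has probability at least $1/n$. Hence
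\begin{equation}
N(G,F)\geq2^{|C|-2}\quad\text{whenever }F_C\neq\emptyset.
\label{cells}
\end{equation}

\begin{lemma}
\label{upper}
Let $L$ be a labeling of $(G,F)$ and let $m$ be the number of possible labels on $F$.
\begin{enumerate}
\item[(a)] Suppose that $B\geq1$ and that for each absent $\ell$ there is $f_\ell\in V_L$ with $\max|f_\ell|\leq B$ and $|\lambda_\ell(f_\ell)|\geq1$. Then some $f\in V_L$ has $\max|f|\leq1$ and $|\lambda_\ell(f)|\geq1/(2m^2B)$ for all absent $\ell$.
\item[(b)] Suppose that $P$ is in the model and that, for all absent $\ell$, we have $|\lambda_\ell(P)|\geq\eta$ and the four probabilities in \eqref{odds} are at least $\tau$, where $0<\eta,\tau\leq1$. Then $N(G,F,L)=O(\tau^{-4}\eta^{-2}\log2m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take $f=(mB)^{-1}\sum_\ell\xi_\ell f_\ell$ with the $\xi_\ell$ independent and uniform on $[-1,1]$. Given the other coefficients, the inequality for $\ell$ fails with probability at most $1/(2m)$. Hence all the inequalities hold with positive probability.

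For (b), put $\varepsilon=\tau^2\eta$. Each absent label has $|p_{00}p_{11}-p_{01}p_{10}|\geq\varepsilon$. Let the rule return the labels for which the empirical version of this quantity is below $\varepsilon/2$. By Hoeffding's inequality, under any distribution, $O(\varepsilon^{-2}\log2m)$ observations estimate all $4m$ probabilities to within $\varepsilon/10$ with probability at least $0.95$. Every determinant is then estimated to within $0.4\varepsilon$, so the rule is cautious and learns $L$ at $P$.
\end{proof}

Since $m\leq d^22^d$, taking $P\propto\exp(f)$ shows that the hypothesis of (a) implies
\begin{equation}
N(G,F,L)\leq2^{O(d)}B^2.
\label{height}
\end{equation}
To find $B$ we use the following consequence of Cramer's rule and Hadamard's inequality, referred to as the \textit{determinant bound}. If an integer matrix has $\nu$ columns and rows of Euclidean norm at most $a\geq1$, its kernel is spanned by integer vectors with entries at most $a^\nu$ in absolute value. An integer linear form that does not vanish on the kernel has absolute value at least one on one of these vectors.

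\section{Labeled Edges with a Node in Common}
\label{secHub}
Let $G$ be complete and let all edges of $F$ contain the node $\alpha$. Following \citet{Nyman14}, we regard the other variables as parents of $X_\alpha$. A label joins two parent outcomes that differ in one coordinate, and states that they give the same conditional distribution of $X_\alpha$. The connected components formed by these joins are called \textit{groups}. The model allows an arbitrary distribution of the parents and one conditional probability per group. A set of labels is maximal exactly when every absent label joins two different groups.

By \eqref{cells}, of the order of $2^d$ observations are always needed. Labels can raise the requirement, although they reduce the number of parameters. If many groups are pairwise adjacent, their conditional probabilities must all differ, and some of them must then be close.

\begin{theorem}
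\label{hub}
If $G$ is complete and $F$ consists of $k$ edges with a common node, then
\[
c_1\,2^{d+k/2}\leq N(G,F)\leq c_2\,d\,k^{3/2}\,2^{d+k/2}.
\]
\end{theorem}
\begin{proof}
We begin with the upper bound. Fix a labeling, and call two groups adjacent if an absent label joins them. Labels change only $k$ of the parents, so each component of the resulting graph has at most $k2^{k-1}$ edges. A graph with chromatic number $m$ has at least $m(m-1)/2$ edges. The groups can therefore be properly colored with $m=\lfloor(k2^k)^{1/2}\rfloor+1$ colors.

Assign the conditional probabilities $1/(m+1),\ldots,m/(m+1)$ to the colors in uniformly random order, and let $\eta_\ell$ be the absolute difference across an absent label $\ell$. The probability that $\eta_\ell=j/(m+1)$ is at most $2/m$, so
\[
E\,\eta_\ell^{-2}\leq\frac{2(m+1)^2}{m}\sum_{j\geq1}j^{-2}=O(m).
\]
Give the parent outcome $z$ the weight $w_z=1+\sum\eta_\ell^{-2}$, summed over the absent labels that have $z$ as one of their two parent outcomes. There are at most $k2^{d-2}$ absent labels, so for some order $W=\sum_zw_z=O(k2^dm)$. Fix this order and let $z$ have probability $w_z/W$. This defines $P$.

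If $z$ is observed $n_z$ times, form the interval of radius $((d+5)/n_z)^{1/2}$ around the observed frequency of $X_\alpha=1$ given $z$, using $[0,1]$ if $n_z=0$. Return the labels whose two intervals meet. Under any distribution, Hoeffding's inequality shows that all intervals contain the true values with probability at least $0.99$, so the rule is cautious. Take $n=\lceil40(d+5)W\rceil$. Under $P$, Chernoff's bound shows that $n_z\geq20(d+5)w_z$ for all $z$ with probability at least $0.99$. Both intervals of an absent label $\ell$ then have radius less than $\eta_\ell/4$, and are disjoint if they contain the true values. Thus $L$ is learned, which proves the upper bound.

The lower bound follows from \eqref{cells} if $k\leq2$. Otherwise let $r=\lfloor(k-1)/2\rfloor\geq1$. Write a parent outcome as $(i,j,t,y)$, where $i,j\in\{0,1\}^r$ and $t\in\{0,1\}$ are the values at $2r+1$ nodes joined to $\alpha$ in $F$, and $y$ lists the other $d-2-2r$ parents. The sets
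\[
\Gamma_{g,y}=\{(g,j,0,y):j\in\{0,1\}^r\}\cup\{(i,g,1,y):i\in\{0,1\}^r\}
\]
partition the parent outcomes. Each is connected, through the pair $(g,g,0,y)$, $(g,g,1,y)$. Let $L$ consist of all labels joining two outcomes of the same set. It is maximal, and it is regular because a change in any one parent can lead to a different set. For $g\neq g'$, an absent label joins $(g,g',0,y)\in\Gamma_{g,y}$ to $(g,g',1,y)\in\Gamma_{g',y}$.

Suppose that $L$ is learned at $P$ from $n$ observations. Write the conditional probability of $\Gamma_{g,y}$ as $\sin^2\varphi_{g,y}$, with $0<\varphi_{g,y}<\pi/2$. Let $w$ be the probability of the parent outcome $(g,g',0,y)$ and put $\eta=|\varphi_{g,y}-\varphi_{g',y}|$. Giving this single parent outcome the conditional probability of $\Gamma_{g',y}$ produces a distribution $Q$ that satisfies the absent label. Its affinity to $P$ is
\[
A=\sum_x\sqrt{P(x)Q(x)}=1-w(1-\cos\eta)\geq1-w\eta^2/2.
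\]
By Lemma \ref{lower}(a), $0.81\leq\TV(P^n,Q^n)^2\leq1-A^{2n}\leq nw\eta^2$.

For each $y$, sort the $2^r$ angles and apply this inequality to consecutive pairs. The $2^r-1$ gaps sum to at most $\pi/2$, so by convexity their inverse squares sum to at least $4(2^r-1)^3/\pi^2$. The parent outcomes used are distinct, so the values $w$ sum to at most one over all pairs and all $y$. Consequently
\[
n\geq0.81\cdot2^{d-2-2r}\cdot4(2^r-1)^3/\pi^2\geq c_1\,2^{d+k/2}.\qedhere
\]
\end{proof}

\section{Lifting the Restrictions of Decomposability}
\label{secLift}
In the previous section, labels could only make conditional probabilities equal. Without decomposability they can also perform addition. As an example, let four triangles $\{\alpha,\beta,i\}$, $i=1,\ldots,4$, share the edge $\{\alpha,\beta\}$. The log odds ratio of that edge has the form $b_0+b_1x_1+\cdots+b_4x_4$. The labels $(0,0,0,0)$, $(1,1,0,0)$, $(1,0,1,0)$, and $(0,1,1,1)$ give $b_0=0$, $b_2=b_3=-b_1$, and $b_4=2b_1$. Throughout the model, the log odds ratio in the context $(0,0,0,1)$ is therefore twice that in the context $(1,0,0,0)$. After many such steps, either the first dependence is too weak to be seen, or the last is so strong that certain outcomes are never observed. Our constructions make both alternatives conceal an absent label.

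We first keep the separators unlabeled. For a clique with $F_C\neq\emptyset$, let $h(C)$ be the number of nodes incident to edges of $F_C$, and define
\[
\kappa(C)=\begin{cases}|C|&\text{if the edges of }F_C\text{ have a common node},\\|C|+2^{h(C)}&\text{otherwise.}\end{cases}
\]
Let $\kappa$ be the largest of these numbers.

\begin{theorem}
\label{dichotomy}
For every decomposable graph $G$ and every pattern $F$ with no edge in a separator,
\[
2^{c_1\kappa}\leq N(G,F)\leq2^{c_2\kappa}\log2q.
\]
\end{theorem}
\begin{proof}
The lower bound is proved in Appendix A. For the upper bound, fix a labeling and a clique with $F_C\neq\emptyset$. The labels on $F_C$ concern only $X_C$, and they form a labeling of the complete graph on $C$. We apply Lemma \ref{upper}(a) to that graph. If there is a common node $\alpha$, we may take $B=1$, with $f_\ell$ equal to $x_\alpha$ times the indicator of one of the two groups joined by $\ell$. Otherwise, fixing the variables not incident to $F_C$ splits the equations into systems with $2^{h(C)}$ unknowns and rows of norm $2$, and the determinant bound allows $B=2^{2^{h(C)}}$. In either case we obtain a function $f_C$ with $\max|f_C|\leq1$ that satisfies the labels on $F_C$ and has $|\lambda_\ell(f_C)|\geq2^{-O(\kappa)}$ for the absent ones. Put $f_C=0$ when $F_C=\emptyset$.

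Order the cliques along a junction tree, so that each clique $C$ meets the union of its predecessors in a separator $S$, empty for the first clique. Define $P$ by generating $X_{C\setminus S}$, given the earlier variables, with probabilities proportional to $\exp(f_C)$. The logarithm of the marginal on $C$ differs from $f_C$ by a function of $x_S$. No edge of $F_C$ lies in $S$, so $\lambda_\ell(P)=\lambda_\ell(f_C)$ for all labels on $F_C$, and $P$ belongs to the model. If the variables are generated one at a time, each value has conditional probability at least $1/(1+\exp(2))>1/9$. Every outcome of $X_C$ thus has probability at least $9^{-|C|}$. As $F$ has at most $q\kappa^22^\kappa$ possible labels, Lemma \ref{upper}(b) completes the proof.
\end{proof}

In particular, every maximal regular decomposable SG with cliques of size at most $\omega$ can be learned, at a suitable distribution, from $2^{O(\omega)}\log2q$ observations. The transition away from this behavior is abrupt. In a complete graph, allowing labels on all edges at one node gives $2^{(3/2+o(1))d}$, and allowing any one further edge gives $2^{\Theta(2^d)}$. A perfect matching is already as hard, up to the constant in the exponent, as the set of all edges.

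Without labeled separators, the number of cliques contributes at most a logarithmic factor. The next theorem shows that this is lost when separators are labeled, even if all labeled edges of the graph share a node.

\begin{theorem}
\label{separators}
Let $\omega\geq3$ and $q\geq8$.
\begin{enumerate}
\item[(a)] If $G$ has $q$ cliques of size at most $\omega$, then $N(G,F)\leq q^{c_2q2^\omega}$ for every pattern $F$.
\item[(b)] There is such a graph, and a pattern whose edges all contain one node, with $N(G,F)\geq\frac18q^{c_1q2^\omega}$.
\item[(c)] If $G$ consists of $q$ triangles sharing an edge and $F$ contains only that edge, then $N(G,F)=q^{(1+o(1))q}$ as $q\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The whole contingency table in (c) has only $2^{q+2}$ cells. The distribution can thus be estimated to any fixed accuracy long before the stratum of one edge can be established.

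Bayesian and penalized likelihood methods need not be cautious, and one might hope that a preference for fewer parameters would settle what the tests cannot. The following result applies to all methods and to two models of the same dimension.

\begin{theorem}
\label{twins}
Let $G$ be complete, and let the edges of $F$ have $h\geq280$ endpoints and no common node. There are two labelings of $(G,F)$ with distinct models of equal dimension, and a bijection $P\mapsto P'$ between these models, such that for all $P$ and $n$
\[
\TV(P^n,(P')^n)\leq2^{-2^{h-74}}\sqrt n\,\log\frac1{\min_xP(x)}.
\]
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\citet[Theorem 2]{Nyman14} use maximality and regularity to make decomposable SGs identifiable. Theorem \ref{twins} shows how little these conditions can achieve outside that class. Unless the data size is doubly exponential in $h$, or some outcome has a triply exponentially small probability, no procedure does appreciably better than a coin toss in deciding between $P$ and $P'$.

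\section{Discussion}
Each of the two conditions defining a decomposable SG has a statistical role. The common node keeps the required data size singly exponential in the clique size, and unlabeled separators prevent the difficulty from accumulating across cliques. When either condition is dropped, the labels alone can force every distribution in the model to hide some dependence.

The results have definite limits. They concern the hardest labeling of a pattern, and many non-decomposable labelings are easy to learn. The constants in Appendix A were chosen to give one proof for all patterns, and that construction says nothing about cliques of the sizes found in current applications. For labeled separators we have determined the worst case and one natural family, but have no formula for each individual pattern. Such a formula would be a useful guide to which enlargements of the decomposable class remain learnable.

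\begin{thebibliography}{99}
\bibitem[Alexandr et~al.(2024)]{Alexandr24} Alexandr, Y., Duarte, E., and Vill, J. (2024). Decomposable context-specific models. arXiv:2210.11521.
\bibitem[Alon and Vu(1997)]{Alon97} Alon, N. and Vu, V.~H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \textit{J. Combin. Theory Ser. A}, 79, 133--160.
\bibitem[Boutilier et~al.(1996)]{Boutilier96} Boutilier, C., Friedman, N., Goldszmidt, M., and Koller, D. (1996). Context-specific independence in Bayesian networks. \textit{Proc. UAI}, 115--123.
\bibitem[Chandran and Sivadasan(2007)]{Chandran07} Chandran, L.~S. and Sivadasan, N. (2007). On the Hadwiger's conjecture for graph products. \textit{Discrete Math.}, 307, 266--273.
\bibitem[Corander(2003)]{Corander03} Corander, J. (2003). Labelled graphical models. \textit{Scand. J. Statist.}, 30, 493--508.
\bibitem[De~Loera and Onn(2006)]{DeLoera06} De~Loera, J.~A. and Onn, S. (2006). Markov bases of three-way tables are arbitrarily complicated. \textit{J. Symbolic Comput.}, 41, 173--181.
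\bibitem[Haiman and Yao(2023)]{Haiman23} Haiman, M. and Yao, Y. (2023). Irreducibility of generalized permutohedra, supermodular functions, and balanced multisets. arXiv:2303.05751.
\bibitem[H{\aa}stad(1994)]{Hastad94} H{\aa}stad, J. (1994). On the size of weights for threshold gates. \textit{SIAM J. Discrete Math.}, 7, 484--492.
\bibitem[H{\o}jsgaard(2004)]{Hojsgaard04} H{\o}jsgaard, S. (2004). Statistical inference in context specific interaction models for contingency tables. \textit{Scand. J. Statist.}, 31, 143--158.
\bibitem[Klimova et~al.(2015)]{Klimova15} Klimova, A., Uhler, C., and Rudas, T. (2015). Faithfulness and learning hypergraphs from discrete distributions. \textit{Comput. Statist. Data Anal.}, 87, 57--72.
\bibitem[Nyman et~al.(2014)]{Nyman14} Nyman, H., Pensar, J., Koski, T., and Corander, J. (2014). Stratified graphical models - context-specific independence in graphical models. \textit{Bayesian Anal.}, 9, 883--908. arXiv:1309.6415.
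\bibitem[Nyman et~al.(2016)]{Nyman16} Nyman, H., Pensar, J., Koski, T., and Corander, J. (2016). Context-specific independence in graphical log-linear models. \textit{Comput. Statist.}, 31, 1493--1512. arXiv:1409.2713.
\bibitem[Robins et~al.(2003)]{Robins03} Robins, J.~M., Scheines, R., Spirtes, P., and Wasserman, L. (2003). Uniform consistency in causal inference. \textit{Biometrika}, 90, 491--515.
\bibitem[Santhanam and Wainwright(2012)]{Santhanam12} Santhanam, N.~P. and Wainwright, M.~J. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. \textit{IEEE Trans. Inform. Theory}, 58, 4117--4134.
\bibitem[Tsybakov(2009)]{Tsybakov09} Tsybakov, A.~B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Uhler et~al.(2013)]{Uhler13} Uhler, C., Raskutti, G., B\"uhlmann, P., and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. \textit{Ann. Statist.}, 41, 436--463.
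\bibitem[Zhang and Spirtes(2003)]{Zhang03} Zhang, J. and Spirtes, P. (2003). Strong faithfulness and uniform consistency in causal inference. \textit{Proc. UAI}, 632--639.
\end{thebibliography}

\section*{Appendix A}
Proof of the lower bound in Theorem \ref{dichotomy} and of Theorem \ref{twins}.

\medskip\noindent
Let $C$ attain $\kappa$. By \eqref{cells}, $N(G,F)\geq2^{|C|/3}$. This suffices if $F_C$ has a common node or if $h=h(C)<280$. In the remaining case we prove that $N(G,F)\geq2^{2^{h-74}}$, and the two bounds together give the claim. All labels will be placed on $F_C$, so they are conditions on the logarithm $f$ of the marginal distribution of $X_C$.

\medskip\noindent\textit{Choice of nodes.}
Pairwise intersecting edges form a star or a triangle, so $F_C$ contains disjoint edges $\{\alpha,\beta\}$ and $\{\alpha',\beta'\}$. Let $H$ be the set of the other $h-4\geq276$ endpoints. For each $s\in H$ choose a \textit{partner} $t(s)$ with $\{s,t(s)\}\in F_C$.

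At least $138$ nodes of $H$ are the partner of at most one node. After interchanging the two edges if necessary, at least $69$ of these have their own partner outside $\{\alpha',\beta'\}$. Each of them is related by partnership to at most two others. A greedy choice therefore gives a set $R\subseteq H$ with
\[
|R|=23,\qquad t(R)\cap(R\cup\{\alpha',\beta'\})=\emptyset,\qquad|t^{-1}(R)|\leq23.
\]
Let $Z=H\setminus(R\cup t(R)\cup t^{-1}(R))$, so that $|Z|\geq h-73$. No node of $R\cup Z$ has its partner in $R$, and no node of $R$ has its partner in $Z$.

\medskip\noindent\textit{Three constraints.}
Call an outcome $\zeta$ of $X_{C\setminus\{\alpha,\beta\}}$ a \textit{point}, and let $\zeta\oplus s$ be the point with coordinate $s$ changed. Write $f_{ij}(\zeta)$ for the value of $f$ at $x_\alpha=i$, $x_\beta=j$, and $\zeta$, and put $\rho=f_{00}-f_{01}-f_{10}+f_{11}$.
\begin{enumerate}
\item A \textit{pin} at $\zeta$ is the label on $\{\alpha,\beta\}$ with context $\zeta$. It gives $\rho(\zeta)=0$.
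\item Consider four points obtained by varying the two coordinates of an edge of $F_C$ disjoint from $\{\alpha,\beta\}$. A \textit{sum} on these points consists of the four corresponding labels on that edge, one for each $(x_\alpha,x_\beta)$. It makes the alternating sum of $\rho$ over the points zero.
\item A \textit{wire} between $\zeta$ and $\zeta\oplus s$, where $s\in H$, gives $\rho(\zeta)=\rho(\zeta\oplus s)$. If $t(s)\in\{\alpha,\beta\}$, it consists of the two corresponding labels on $\{s,t(s)\}$, one for each value at the other node of $\{\alpha,\beta\}$. Otherwise it consists of pins at the two \textit{shadows} $\zeta\oplus t(s)$ and $\zeta\oplus s\oplus t(s)$, together with the sum on the two endpoints and the two shadows.
\end{enumerate}
Conversely, if a function $\rho^*$ on points obeys the stated relations and vanishes at the shadows, then $f^*=x_\alpha x_\beta\rho^*$ satisfies all the labels involved. We now construct such a function together with the labels.

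\medskip\noindent\textit{Layout.}
The function $\rho^*$ vanishes at every point having a non-zero coordinate outside $Z\cup R\cup\{\alpha',\beta'\}$. Each remaining point is specified by its \textit{block} in $\{0,1\}^Z$, its \textit{position} in $\{0,1\}^R$, and its \textit{entry} $(x_{\alpha'},x_{\beta'})$. The $23$ positions containing a single one are called \textit{stations}. The position containing ones at exactly two nodes is the \textit{relay} of the two corresponding stations, and is adjacent to both. Eleven of the stations are set aside as \textit{ports}.

List all blocks as $z_0,\ldots,z_K$, where $K=2^{|Z|}-1$, in a Gray code order, so that $z_j=z_{j-1}\oplus s_j$ with $s_j\in Z$. Call this move step $j$. Declare step $j$ to conflict with step $j+1$ and, if $t(s_j)\in Z$, with the at most four steps that begin or end at $z_{j-1}\oplus t(s_j)$ or $z_j\oplus t(s_j)$. Each step declares at most five conflicts, none with itself. Every non-empty set of steps thus contains one in conflict with at most ten others of the set. By induction we can assign a port $r_j$ to each step so that conflicting steps receive different ports.

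In the blocks $z_{j-1}$ and $z_j$, set $\rho^*=2^{j-1}$ at entry $10$ of the port $r_j$, and join these two points by a wire. In each block $z_j$ with $j\geq1$, let the other twelve stations hold $2^{j-1}$ times the following tables, with entries listed in the order $00,10,01,11$:
\[
\begin{array}{lllll}
(0,1,0,1),&(0,0,1,1),&(1,1,0,0),&(0,1,1,2),&(0,2,0,2),\\
(0,1,-1,0),&(0,0,-1,-1),&(0,-1,0,-1),&(-1,-1,0,0),&(0,-1,-1,-2),\\[3pt]
(1,1,1,2),&(-1,-1,-1,-2).
\end{array}
\]
The first ten tables have alternating sum zero. On each of them impose a sum, and pin its zero entries. The last two stations are called \textit{traps}. On each trap impose only the two labels on $\{\alpha',\beta'\}$ with $(x_\alpha,x_\beta)=(0,1)$ and $(1,0)$. These are satisfied by $f^*$, which vanishes there. Finally, whenever two stations of a block, ports included, have the same non-zero value in the same entry, give that entry of their relay this value and wire it to both stations. All unspecified values of $\rho^*$ are zero.

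It remains to check that $\rho^*$ vanishes at all shadows. This is immediate when the partner lies outside $Z\cup R\cup\{\alpha',\beta'\}$, which covers all wires to relays. For the wire of step $j$, a partner in $\{\alpha',\beta'\}$ puts the shadows at entry $00$ or $11$ of a port. A partner in $Z$ puts them at the port $r_j$ of two blocks where, by the choice of ports, $r_j$ is unused. In both cases $\rho^*=0$.

Let $\Lambda$ be the set of labels imposed and $L$ its closure. Then $f^*\in V_L$, so the label on $\{\alpha,\beta\}$ is absent at every point where $\rho^*\neq0$. No label of $\Lambda$ involves an outcome with $x_R=0$. The indicator of any such outcome of $X_C$ lies in $V_L$ and violates a label on every edge of $F_C$. Hence $L$ is regular.

\medskip\noindent\textit{Propagation.}
Take any distribution in the model, and suppose that $\rho=v_j$ at entry $10$ of the port $r_j$ in block $z_j$. Consider the first ten tables in the order listed. In each, all entries but one are pinned, or wired through a relay to this port or to an earlier table. The sum determines the remaining entry. Thus $\rho$ equals $v_j$ times the listed table at each of these stations. The wires then give $\pm v_j(1,1,1,2)$ at the traps and, if $j<K$, the value $v_{j+1}=2v_j$ at the next port. Let $\zeta_0$ be entry $10$ of the port $r_1$ in block $z_0$. We have shown that
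\begin{equation}
v_K=2^{K-1}\rho(\zeta_0).
\label{chain}
\end{equation}

\medskip\noindent\textit{Data size.}
Suppose that $L$ is learned at $P$ from $n$ observations. Lemma \ref{lower}(b) gives $|\rho(\zeta_0)|\geq n^{-1/2}$, so $v_K\neq0$. On one trap of the last block, $\rho$ equals $|v_K|(1,1,1,2)$. The four labels on $\{\alpha,\beta\}$ at this trap are absent and have positive log odds ratios. By Lemma \ref{lower}(c), $f_{00}$ and $f_{11}$ lie in $[-\log2n,0]$ at all four points. The alternating sum of $\rho$ over the trap is $|v_K|$, and the two labels of the trap remove the contributions of $f_{01}$ and $f_{10}$. Hence $|v_K|\leq4\log2n$, and \eqref{chain} gives
\[
2^{K-1}\leq4\sqrt n\log2n\leq8n.
\]
Since $K-4\geq2^{h-74}$, the lower bound in Theorem \ref{dichotomy} follows. $\square$

\medskip\noindent\textit{The two models of Theorem \ref{twins}.}
Here $C=\Delta$. Let $x^\circ$ be the outcome with $x_\alpha=x_\beta=1$ and point $\zeta_0$. This point is an endpoint of one wire and takes part in no other constraint, so exactly one label of $\Lambda$ involves $x^\circ$. Replace that label by the pin at $\zeta_0$, and let $L'$ be the closure of the new set. It is regular for the same reason as $L$, and $f^*\in V_L\setminus V_{L'}$.

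In $V_L$ and $V_{L'}$, the values away from $x^\circ$ obey the same equations, and one further equation determines the value at $x^\circ$. Subtracting $\rho(\zeta_0)$ from $f(x^\circ)$ is therefore a linear bijection from $V_L$ to $V_{L'}$. It fixes the constants, and so after normalization gives a bijection $P\mapsto P'$ between models of equal dimension. Being a log odds ratio of $P$, the number $v_K$ satisfies $|v_K|\leq2\log(1/\min_xP(x))$. By \eqref{tilt} and \eqref{chain},
\[
\TV(P^n,(P')^n)\leq\tfrac14\sqrt n\,|\rho(\zeta_0)|\leq2^{-K}\sqrt n\,\log\frac1{\min_xP(x)}.\qquad\square
\]

\section*{Appendix B}
Proof of Theorem \ref{separators}.

\medskip\noindent\textit{Upper bounds.}
For (a), regard the values of the functions $f_C$ in $f=\sum_Cf_C$ as unknowns. There are at most $q2^\omega$ of them, and each $\lambda_\ell$ has at most $4q$ non-zero coefficients, all equal to $\pm1$. Since $L$ is maximal, the form of an absent label does not vanish on the solution space. The determinant bound allows $B=q(2\sqrt q)^{q2^\omega}$. As $d\leq q\omega$, part (a) follows from \eqref{height}.

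In (c), let $\{\alpha,\beta\}$ be the shared edge and $y$ the outcome of the other $q$ variables. The log odds ratio is $b_0+\sum_ib_iy_i$, and any coefficients are attained by $f=x_\alpha x_\beta(b_0+\sum_ib_iy_i)\in U_G$. Labels are equations in $b_0,\ldots,b_q$ with coefficients $0$ and $1$. The determinant bound allows $B=(q+1)^{(q+3)/2}$, and \eqref{height} gives $N(G,F)\leq q^{(1+o(1))q}$.

\medskip\noindent\textit{Construction.}
Let $\chi(m)$ be the largest absolute value of an entry in the inverse of an invertible $m\times m$ matrix with entries $0$ and $1$. \citet{Alon97} proved that $\chi(m)=m^{(1/2+o(1))m}$. The matrix with rows $1000$, $1100$, $1010$, $0111$, extended by an identity block, shows that $\chi(m)\geq2$ for $m\geq4$. Put $m=q-4$. After permuting rows and columns, there is a matrix $M$ of this kind for which $\mu=(M^{-1})_{11}$ has absolute value $\chi(m)$.

Let $Z$ be a set of $\omega-3$ nodes, and let $G$ have the cliques $C_i=\{\alpha,\beta,i\}\cup Z$, $i=1,\ldots,q$. Let $F$ consist of the edges from $\alpha$ to $\{\beta\}\cup Z$. For $\omega=3$ this is the pair in (c). In the context $X_Z=z$, $(X_1,\ldots,X_q)=y$, the log odds ratio of $\{\alpha,\beta\}$ is
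\[
\rho(z,y)=b_0(z)+\sum_{i=1}^qb_i(z)y_i,
\]
and any functions $b_i$ are attained by $f=x_\alpha x_\beta\rho\in U_G$.

List the outcomes of $X_Z$ as $z_1,\ldots,z_K$, where $K=2^{\omega-3}$, in a Gray code order. At each $z_j$ impose the label with $y=0$, which gives $b_0(z_j)=0$. A further label on $\{\alpha,\beta\}$ can then set the sum of any chosen subset of the $b_i(z_j)$ to zero. Let $(a,a')=(m+1,m+2)$ for odd $j$ and $(a,a')=(m+2,m+1)$ for even $j$, and impose at $z_j$ the equations
\begin{gather*}
M(b_1,\ldots,b_m)^{\mathsf T}+(b_a,0,\ldots,0)^{\mathsf T}=0,\\
b_1+b_{a'}=0,\qquad b_{a'}+b_{m+3}=0,\qquad b_1+b_{m+3}+b_{m+4}=0.
\end{gather*}
They have exactly one solution for each value of $b_a$, and in it
\[
b_1=-\mu b_a,\qquad b_{a'}=\mu b_a,\qquad b_{m+3}=b_1,\qquad b_{m+4}=-2b_1.
\]
If $z_j$ and $z_{j+1}$ differ at $s$, impose the two labels on $\{\alpha,s\}$, one for each $x_\beta$, whose context agrees with $z_j$ on $Z\setminus\{s\}$ and has $y$ equal to the unit vector at $a'$. They give $b_{a'}(z_j)=b_{a'}(z_{j+1})$, and they are satisfied by $x_\alpha x_\beta\rho$ whenever this equality holds. The index $a'$ at $z_j$ is the index $a$ at $z_{j+1}$. All coefficients are therefore determined by the free parameter $\theta=b_{m+1}(z_1)$, and
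\[
b_1(z_j)=-\mu^j\theta.
\]
Let $L$ be the closure of these labels. For $\theta=1$ the numbers $b_1(z_j)$ are non-zero and distinct, so $x_\alpha x_\beta\rho$ violates a label on every edge of $F$. Hence $L$ is regular.

\medskip\noindent\textit{Lower bounds.}
Suppose that $L$ is learned at $P$ from $n$ observations, and put $v=b_1(z_K)$. Since $\theta$ is the log odds ratio of an absent label, Lemma \ref{lower}(b) gives $|v|\geq|\mu|^Kn^{-1/2}$.

At $z_K$, consider two further absent labels on $\{\alpha,\beta\}$. The one with $y$ equal to the indicator of $\{1,m+4\}$ has $y_1=1$ and log odds ratio $-v$. The one with $y$ equal to the indicator of $\{m+3\}$ has $y_1=0$ and log odds ratio $v$. Let
\[
g(i,j,y_1)=\log P(X_\alpha=i,X_\beta=j,X_Z=z_K,X_1=y_1).
\]
Summing out $X_2,\ldots,X_q$ produces a factor that does not involve $y_1$, so
\[
|v|=\operatorname{sign}(v)\sum_{i,j}(-1)^{i+j}\bigl(g(i,j,1)-g(i,j,0)\bigr).
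\]
The four terms with coefficient $+1$ are negative. Those with coefficient $-1$ have either $y_1=1$ and $(-1)^{i+j}(-v)>0$, or $y_1=0$ and $(-1)^{i+j}v>0$. Lemma \ref{lower}(c), applied to $C_1$ and the two labels above, gives $g\geq-\log2n$ in each of these four cases. Hence $|v|\leq4\log2n$, and
\[
\chi(q-4)^{2^{\omega-3}}\leq4\sqrt n\log2n\leq8n.
\]
The ratio $\log\chi(q-4)/(q\log q)$ is bounded away from zero for $q\geq8$, which proves (b). For $\omega=3$, the first inequality gives $n\log^22n\geq\chi(q-4)^2/16=q^{(1+o(1))q}$, which completes the proof of (c). $\square$

\end{document}
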